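# Corners Do Not Cap Gaussian Scaffolds: Sharp Stretched-Exponential Rates for Weighted-Analytic Stokes Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-sensor flow models such as FluidSplat represent a field by $K$ normalized Gaussian primitives. The existing analysis gives a first-order rate for this scaffold and expects corners to restrict Gaussians to a low algebraic order. We determine the best possible rate when amplitudes and scales are unconstrained. For Stokes flows obeying weighted analytic bounds, the worst-case $L^2$ error is $\exp(-\Theta(K^{1/2}))$ in planar Lipschitz domains with finitely many singular points, and $\exp(-\Theta(K^{1/4}))$ in a cube. Without the Stokes equations, the exponents are $1/3$ and $1/5$. The upper bounds use a fixed dictionary with one isotropic covariance. The lower bounds require a sufficiently large analyticity constant and allow every parameter to be learned. For primitives sharing a covariance, we also show that no planar field with a leading corner term $r^\lambda$, $0<|\lambda|<1$, is approximated faster than $\exp(-C\sqrt K)$. With suitably placed noisy sensors, the capacity scale on these classes is a power of $\log N$, where $N$ is the sensor count.

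## 1 Introduction

Flow domains in engineering are rarely smooth. Airfoils end in trailing edges, and cavities have edges and vertices. Velocity and pressure are typically singular there, and any compact representation of the flow has to resolve these singularities.

Huang et al. [1] reconstruct flows with a partition of unity built from $K$ Gaussian primitives. They prove an $O(K^{-s/d})$ bound for unnormalized sums at Sobolev smoothness $s$. For the normalized scaffold, with amplitudes sampled from the field, they prove an $O(K^{-1/d})$ bound, which they interpret as saturation. They further argue that a sharp trailing edge forces $s<3/2$ and thereby caps the rate on airfoils. Their estimation analysis gives a primitive count of order $N^{d/(2s+d)}$.

We ask how far these rates can be improved. Sobolev smoothness ignores two features of a flow: it is analytic away from the corners, and it solves an equation. The normalized scaffold can exploit both. Normalization cuts the domain into geometrically graded cells. Within a cell, centers on two small concentric spheres reproduce the polynomials that a Stokes flow needs, at much lower cost than general polynomials.

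We make three contributions.

1. For weighted-analytic Stokes flows in planar domains and in the cube, we construct scaffolds with error $\exp(-cK^{1/(2d-2)})$, using unconstrained amplitudes and scales. Standard $hp$ finite elements have the smaller exponent $1/(2d-1)$.
2. We prove that this exponent is optimal over the class, once its analyticity constant is large enough, even with learned anisotropic covariances. For a shared covariance, we prove the planar lower bound for each field with a suitable power singularity.
3. We deduce the capacity scale $(\log N)^{2d-2}$ for this class. We also show that sampled amplitudes cannot beat $K^{-2/d}$ on a polynomial Navier–Stokes flow, however the primitives are placed.

## 2 Related Work

**Gaussian primitives.** Hangelbroek and Ron [2] and Erb, Hangelbroek and Ron [3] obtain algebraic rates for unnormalized Gaussian sums. Darrow [4] finds sharp root-exponential rates for such sums on the line, with applications to radial profiles and creases. His lower bounds concern sums without a learned denominator. Polynomial limits of colliding exponentials are described by de Boor and Ron [5], and Lemma 9 applies their principle to two spheres. Fernández and Zuazua [6] determine exactly how many colliding centers a given planar limit requires.

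**Corner and edge singularities.** With $K$ unknowns, $hp$ methods converge like $\exp(-cK^{1/3})$ in polygons [7] and $\exp(-cK^{1/5})$ in polyhedra [8]. Deep ReLU networks of size $O(|\log\varepsilon|^{2d+1})$ reach accuracy $\varepsilon$ [9]. For planar harmonic functions, piecewise harmonic polynomials [10] and rational functions [11] attain $\exp(-c\sqrt K)$. We take from [10] the idea of saving a dimension by using polynomial solutions on a graded mesh. Our three-dimensional mesh is a Bregman Voronoi diagram [12].

**Lower-bound techniques.** Turning exponentials into monomials on a lattice goes back to Bartlett and Williamson [13]. Maiorov and Meir [14] derive approximation lower bounds from sign-pattern counts. Tests that are nonnegative on the target's Laplace spectrum and vanish at the fitted rates appear in [4, Theorem 3.1]. Lemma 12 combines that idea with the argument behind Schur's product theorem to handle an unknown denominator.

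## 3 Method

### 3.1 Problem Setting

As in [1], a scaffold on $\Omega\subset\mathbb R^d$ is a field $\sum_k\psi_k a_k$, where

$$
\psi_k=\frac{w_k\varphi_k}{\sum_jw_j\varphi_j},\qquad
\varphi_k(x)=\exp\!\big(-\tfrac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)\big).
$$

Here $\mu_k\in\Omega$, $\Sigma_k\succ0$, $w_k\in(0,1)$ and $a_k\in\mathbb R^{d+1}$. Let $\mathcal F_K$ be the set of scaffolds with at most $K$ primitives. Let $\mathcal F_K^{=}$ be the subset in which all $\Sigma_k$ coincide. Write $E(f,\mathcal F)=\inf_{g\in\mathcal F}\|f-g\|_{L^2(\Omega)}$.

We consider two geometries, each with a singular set $S$ and $r(x)=\operatorname{dist}(x,S)$.

- **Plane ($d=2$).** The domain $\Omega$ is bounded and Lipschitz, $S\subset\partial\Omega$ is finite and nonempty, and $\rho_1=\rho_2=r$.
- **Cube ($d=3$).** Here $\Omega=(0,1)^3$, $S$ is the union of the edges, and $\rho_i$ is the distance to the edges not parallel to $e_i$.

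Fix $A\ge1$ and $\beta\in(-1,0]$. The *weighted analytic class* $\mathcal A$ consists of the smooth fields $f=(u,p):\Omega\to\mathbb R^{d+1}$ with

$$
|\partial^\alpha f(x)|\le A^{|\alpha|}\,\alpha!\;r(x)^\beta\prod_i\rho_i(x)^{-\alpha_i}
\qquad\text{for all }\alpha\text{ and all }x\in\Omega. \tag{1}
$$

The *Stokes class* $\mathcal S\subset\mathcal A$ also requires $\Delta u=\nabla p$ and $\nabla\cdot u=0$. Appendix E relates these classes to regularity theory. Throughout, $\mathcal C$ is one of the two classes, and

$$
m=2d-2\ \text{ if }\mathcal C=\mathcal S,\qquad m=2d-1\ \text{ if }\mathcal C=\mathcal A.
$$

### 3.2 Overview

To reach accuracy $e^{-cn}$, we choose $O(n^{d-1})$ affine functions $L_j$ and a finite set $\Lambda\subset\mathbb R^d$. We then arrange that

$$
\psi_{j,b}(x)=\frac{e^{TL_j(x)}}{\sum_{j'}e^{TL_{j'}(x)}}\cdot
\frac{e^{\varepsilon b\cdot x}}{\sum_{b'\in\Lambda}e^{\varepsilon b'\cdot x}},\qquad b\in\Lambda. \tag{2}
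$$

For large $T$, the first factor selects a cell of a graded mesh. For small $\varepsilon$, combinations of the second factors approach polynomials. Every component of a Stokes flow is biharmonic, and biharmonic polynomials of degree $n$ need only $|\Lambda|=O(n^{d-1})$.

## 4 Theoretical Analysis

Proofs are in Appendices B and C. Positive constants may depend on $\Omega,S,A,\beta$, and on the field in statements about a single field. They never depend on $K$, $N$ or the noise level.

### 4.1 Representational Capacity

**Theorem 1 (Scaffold approximation).** For every $K\ge1$ there are at most $K$ primitives, all with the same covariance $\sigma^2I$, such that $V_K=\{\sum_k\psi_ka_k:a_k\in\mathbb R^{d+1}\}$ satisfies

$$
\sup_{f\in\mathcal C}E(f,V_K)\le C\exp(-cK^{1/m}).
$$

Only the amplitudes depend on $f$. Learning the remaining parameters cannot improve the exponent.

**Theorem 2 (Optimality for learned primitives).** There is $A_0=A_0(\Omega,S)$ such that, if $A\ge A_0$, a single field $f\in\mathcal C$ satisfies

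$$
E(f,\mathcal F_K)\ge c\exp(-CK^{1/m})\qquad\text{for all }K\ge1.
$$

The same bound holds for unnormalized sums of $K$ primitives.

The field in Theorem 2 is a random series. Under a shared covariance, one ordinary corner term already forces the planar exponent.

**Theorem 3 (Individual corner singularities).** Let $d=2$ and $f\in L^2(\Omega)$. Suppose that $\Omega$ contains a sector $\{s+t\omega:0<t<t_0,\ \omega\in\Gamma\}$, where $\Gamma$ is an open arc of unit vectors. Suppose also that one component of $f$ equals

$$
c_0+t^\lambda\Phi(\omega)+O(t^{\lambda+\eta})
$$

uniformly on this sector, with real $0<|\lambda|<1$, $\eta>0$ and $\inf_\Gamma|\Phi|>0$. Then

$$
E(f,\mathcal F_K^{=})\ge c\exp(-C\sqrt K)\qquad\text{for all }K\ge1.
$$

If such an $f$ is a multiple of a member of $\mathcal S$, Theorems 1 and 3 give $E(f,\mathcal F_K^=)=\exp(-\Theta(\sqrt K))$.

The oracle scaffold of [1] sets $a_k=f(\mu_k)$. This rule does impose an algebraic barrier, because Bernoulli's law can place all sampled states on a paraboloid.

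**Proposition 4 (Saturation of sampled amplitudes).** Let $M$ be symmetric, traceless and invertible. Let $f=(Mx,-\frac12|Mx|^2)$, which is a steady Navier–Stokes flow. For any $K$ centers and any nonnegative partition of unity $(\psi_k)$,

$$
\Big\|f-\sum_k\psi_kf(\mu_k)\Big\|_{L^2(\Omega)}\ge cK^{-2/d}.
$$

**Remark 5 (Scope of novelty).** Graded meshes and polynomial limits of exponentials are known, and Proposition 4 is a Korovkin-type argument. To our knowledge, the exponents for Gaussian scaffolds in Theorems 1 and 2 are new. So is Theorem 3, which allows a learned denominator and arbitrary cancellation between amplitudes. The upper bounds proved in [1] remain valid, but neither normalization nor a corner imposes an algebraic cap.

### 4.2 Variance Bottleneck

Suppose that $y_i=f(x_i)+\varepsilon_i$ for $i\le N$, with $N\ge2$. The errors are independent, centered, independent of the sensor positions, and satisfy $\mathbb E|\varepsilon_i|^2\le\sigma_{\rm noise}^2$.

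**Corollary 6 (Capacity scale).**

1. There are a distribution of i.i.d. sensors in $\Omega$ and a linear estimator $\hat f\in V_K$, with $K\le C(\log N)^m$, such that
$$
\sup_{f\in\mathcal C}\mathbb E\|f-\hat f\|_{L^2(\Omega)}^2\le C(1+\sigma_{\rm noise}^2)\frac{(\log N)^m}{N}.
$$
2. If $\mathcal C=\mathcal S$ and $\beta>-1/2$, the same holds for the pressure using only pressure sensors distributed over $\partial\Omega$.
3. Let $A\ge A_0$ and $a>0$. For large $N$, any estimator with values in $\mathcal F_K$ and worst-case squared risk at most $N^{-a}$ on $\mathcal C$ has $K\ge c_a(\log N)^m$.

## 5 Conclusion

On the weighted analytic classes studied here, a normalized Gaussian scaffold matches the standard $hp$ exponent in general and exceeds it for Stokes flows. For $A\ge A_0$, no choice of centers, weights or covariances improves either exponent.

**Limitation and Discussion.** The construction uses very small scales and very large cancelling amplitudes. It gives no guarantee about conditioning or training, and it does not apply under the fixed scale floor used in the experiments of [1]. The hard fields of Theorem 2 are not required to satisfy a no-slip condition. We do not prove Theorem 3 for unequal covariances, and we do not determine the exponent for unforced Navier–Stokes flows.

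## A Notation and Preliminaries

Constants are independent of the integer $n\ge1$, and $\Pi_n$ denotes the polynomials of degree at most $n$. A bounded Lipschitz domain satisfies uniform interior and exterior cone conditions. It is also quasiconvex: any two of its points $x,y$ are joined within it by a path of length at most $C|x-y|$. We use two further published results.

**Sign patterns (Warren; see [15]).** A list of $M$ real polynomials of degree at most $D\ge1$ in $q$ variables takes at most $(8eDM)^q$ sign patterns in $\{-,0,+\}^M$.

**Dirichlet problem (Dahlberg; see [16]).** On a bounded Lipschitz domain, each $g\in L^2(\partial\Omega)$ is the a.e. nontangential limit of a unique harmonic function $\mathcal Eg$ whose nontangential maximal function is in $L^2(\partial\Omega)$. Moreover, $\|\mathcal Eg\|_{L^2(\Omega)}\le C\|g\|_{L^2(\partial\Omega)}$.

## B Approximation Theory

### B.1 Proof of Theorem 1

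**Lemma 7 (Local expansion).** There is $\kappa\in(0,1)$ with the following property. If $f\in\mathcal A$ and $x,\xi\in\Omega$ satisfy

$$
|x_i-\xi_i|\le\kappa\rho_i(\xi)\quad\text{for all }i, \tag{3}
$$

then the degree-$n$ Taylor polynomial of $f$ at $\xi$ has error at most $C2^{-n}r(x)^\beta$ at $x$.

*Proof.* By (1), $f$ is analytic, and its Taylor series at $\xi$ converges in the box $|y_i-\xi_i|<\rho_i(\xi)/A$. For small $\kappa$, a path in $\Omega$ joins $\xi$ to $x$ inside this box. This follows from quasiconvexity in the plane and from convexity in the cube. Hence the series represents $f$ at $x$.

For $\kappa\le1/(4A)$, its tail is at most $r(\xi)^\beta\sum_{|\alpha|>n}4^{-|\alpha|}$. It remains to note that $r(x)\le2r(\xi)$. This is immediate in the plane. In the cube it holds because $\rho_i(\xi)=r(\xi)$ in both directions transverse to the edge nearest to $\xi$. ∎

**Lemma 8 (Graded cells).** Put $\delta=e^{-n}$. There are at most $Cn^{d-1}$ distinct affine functions $L_j$, some of which are assigned a site $\xi_j\in\Omega$, with the following property. If $L_j$ is maximal at $x\in\Omega$, then either $j$ has a site and (3) holds with $\xi=\xi_j$, or $j$ has no site and $r(x)\le5\delta$.

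*Proof in the plane.* Choose $X\subset\Omega$ so that each $x$ with $r(x)\ge\delta$ is within $\kappa r(x)/2$ of $X$. A bounded number of points per dyadic annulus around each point of $S$ suffices, so $|X|\le Cn$.

For $\xi\in X\cup S$, put $L_\xi(x)=2\xi\cdot x-|\xi|^2$, and make $\xi$ its site if $r(\xi)\ge2\delta$. If $L_\xi$ is maximal at $x$, then $\xi$ is a nearest point of $X\cup S$. In particular, $|x-\xi|\le r(x)$.

If $r(x)<\delta$, then $r(\xi)<2\delta$, so there is no site. Otherwise $|x-\xi|\le\kappa r(x)/2$ and $r(x)\le2r(\xi)$. This gives (3), and it gives $r(x)<4\delta$ when there is no site.

*Proof in the cube.* Let $\ell$ range over the 24 affine functions $s_i+2s_j$, where $i\ne j$ and $s_i\in\{x_i,1-x_i\}$. Then $r\le\min_\ell\ell\le3r$.

For each $\eta>0$, there is a set $X\subset\Omega$ of at most $C_\eta n^2$ points such that every $x$ with $r(x)\ge\delta$ has some $\xi\in X$ with $|\ell(x)/\ell(\xi)-1|\le\eta$ for all $\ell$. To see this, assume by symmetry that $x_1\le x_2\le x_3\le1/2$, so $x_2\ge\delta/2$. Every $\ell$ is at least $x_2$, and those involving $s_3$ are at least $x_3$. It therefore suffices to fix $\log x_2$, $\log x_3$ and $x_1/x_2$ to accuracy $c\eta$.

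Define

$$
L_\xi(x)=-\sum_\ell\Big(\frac{\ell(x)}{\ell(\xi)}+\log\ell(\xi)\Big),\qquad\xi\in X.
$$

Maximizing $L_\xi(x)$ over $\xi$ is the same as minimizing $\sum_\ell h(\ell(x)/\ell(\xi))$, where $h(t)=t-1-\log t$. The function $h$ is convex and nonnegative, and it vanishes only at $1$. So, for small $\eta$ and $r(x)\ge\delta$, every maximizer has all these ratios within $\kappa/3$ of $1$.

Write $\rho_i(\xi)=(s_i(\xi)^2+s_j(\xi)^2)^{1/2}$ for suitable $s_i,s_j$. The identity $3s_i=2(s_j+2s_i)-(s_i+2s_j)$ now gives (3).

Finally, add the 24 functions $T_0(4\delta-\ell)$, without sites, where $T_0\delta>\max_\xi\sup_\Omega|L_\xi|$. One of them exceeds every $L_\xi$ wherever $r<\delta$. None of them is maximal where $r>5\delta$. Discard any duplicates. ∎

**Lemma 9 (Two spheres of centers).** There is a set $\Lambda\subset\mathbb R^d$ with $|\Lambda|\le Cn^{d-1}$ such that every biharmonic $h\in\Pi_n$ is a locally uniform limit of sums $\sum_{b\in\Lambda}c_b(\varepsilon)e^{\varepsilon b\cdot x}$ as $\varepsilon\to0$. With $|\Lambda|\le Cn^d$, the same holds for all $h\in\Pi_n$.

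*Proof.* Let $Z=\{|b|=1\}\cup\{|b|=2\}$. The polynomials vanishing on $Z$ are the multiples of $(|b|^2-1)(|b|^2-4)$. Thus $\dim\Pi_n|_Z\le Cn^{d-1}$. Choose $\Lambda\subset Z$ of this cardinality so that any $q\in\Pi_n$ vanishing on $\Lambda$ vanishes on $Z$.

The homogeneous parts of a biharmonic polynomial are biharmonic, so assume that $h$ is homogeneous of degree $k\le n$. If $q\in\Pi_k$ vanishes on $\Lambda$, its degree-$k$ part is divisible by $|b|^4$. Hence $(q(\partial)h)(0)=0$. By linear algebra, there are numbers $c_b$ with

$$
\sum_{b\in\Lambda}c_bq(b)=(q(\partial)h)(0)\qquad\text{for all }q\in\Pi_k.
$$

Taking $q(b)=(b\cdot x)^j/j!$ for $j\le k$ yields $\varepsilon^{-k}\sum_bc_be^{\varepsilon b\cdot x}=h(x)+O(\varepsilon)$. For general $h$, use the same argument with $Z=\mathbb R^d$. ∎

*Proof of Theorem 1.* Let $P_j\subset\Omega$ be the set where $L_j$ is maximal. These sets cover $\Omega$ and overlap in null sets. Let $W$ consist of the functions $\sum_j\mathbf 1_{P_j}h_j$ with $h_j\in\Pi_n$. If $\mathcal C=\mathcal S$, require each $h_j$ to be biharmonic.

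A Stokes flow has $\Delta p=0$ and $\Delta^2u=0$, and its Taylor polynomials inherit these identities. Use Taylor polynomials on cells with a site, and zero on the others. The set $S$ has codimension two and $\beta>-1$. Lemmas 7 and 8 therefore place each component of $f\in\mathcal C$ within

$$
C2^{-n}\|r^\beta\|_{L^2}+C\delta^{1+\beta}\le Ce^{-cn}
$$

of $W$ in $L^2$.

We next realize (2). Enumerate the functions $TL_j(x)+\varepsilon b\cdot x$ as $\gamma_k+b_k\cdot x$. Fix $x_0\in\Omega$, and set

$$
\mu_k=x_0+\sigma^2b_k,\qquad\Sigma_k=\sigma^2I,\qquad
w_k=w_*\exp(\gamma_k+b_k\cdot x_0+\sigma^2|b_k|^2/2).
$$

For small $\sigma$ and $w_*$, these parameters are admissible. Since $w_k\varphi_k=w_*e^{-|x-x_0|^2/(2\sigma^2)}e^{\gamma_k+b_k\cdot x}$, normalization gives (2).

As $T\to\infty$, the first factor in (2) tends boundedly and a.e. to $\mathbf 1_{P_j}$. Assign the amplitudes $|\Lambda|c_b(\varepsilon)$ to cell $j$, and zero to all other cells. The resulting scaffold tends to $\mathbf 1_{P_j}h$ in $L^2$ as $T\to\infty$ and $\varepsilon\to0$.

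Because $W$ is finite-dimensional, one choice of $T$ and $\varepsilon$ approximates its whole unit ball within $e^{-n}$. The class $\mathcal C$ is bounded in $L^2$. We have thus achieved error $Ce^{-cn}$ with at most $Cn^m$ primitives. Take the largest $n$ allowed by $K$, and absorb small $K$ into the constant. ∎

### B.2 Proof of Theorem 2

We first bound the number of separated fields that scaffolds can approximate, and then construct more than that number.

**Lemma 10 (Counting).** Let $\varepsilon>0$ be sufficiently small, depending on $\Omega$. Let $\mathcal M$ be a finite family of $1$-Lipschitz fields bounded by $1$. Suppose that any two of them differ by at least $\varepsilon$ in some component at some point. If $E(f,\mathcal F_K)<\varepsilon^{d+1}$ for all $f\in\mathcal M$, then $|\mathcal M|\le\varepsilon^{-CK}$.

*Proof.* Choose approximants $g_f\in\mathcal F_K$ with error below $\varepsilon^{d+1}$. By the cone condition, there is $\eta=c\varepsilon$ such that every shifted grid $X_\tau=(\tau+\eta\mathbb Z^d)\cap\Omega$ is $\varepsilon/10$-dense in $\Omega$. For $\tau$ uniform in $[0,\eta)^d$,

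$$
\mathbb E_\tau\sum_{x\in X_\tau}|f(x)-g_f(x)|^2=\eta^{-d}\|f-g_f\|_{L^2}^2\le C\varepsilon^{d+2}.
$$

By Markov's inequality, some $\tau$ gives $\max_{X_\tau}|f-g_f|\le\varepsilon/10$ for at least half of $\mathcal M$. Any two of the corresponding approximants differ by at least $0.6\varepsilon$ in some component at a grid point. They therefore give distinct sign patterns to the quantities

$$
\sum_k(a_{k,i}-t)\,w_k\varphi_k(x),\qquad
x\in X_\tau,\quad i\le d+1,\quad t\in\tfrac\varepsilon2\mathbb Z\cap[-2,2]. \tag{4}
$$

Index the grid by nonnegative integer vectors $v$ with $|v|\le C/\varepsilon$. Then $\log(w_k\varphi_k)=\sum_{|\alpha|\le2}\theta_{k,\alpha}v^\alpha$. Thus $w_k\varphi_k(x)$ is a monomial of degree at most $C\varepsilon^{-2}$ in the variables $e^{\theta_{k,\alpha}}$.

It follows that (4) lists at most $C\varepsilon^{-d-1}$ polynomials of degree at most $C\varepsilon^{-2}$ in at most $14K$ variables. The sign-pattern bound finishes the proof. ∎

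**Lemma 11 (Many independent flows).** Let $A\ge A_0(\Omega,S)$. For every $n$ there are $n^m$ fields $f_{n,\iota}$ such that:

- (a) each $e^{-Cn}f_{n,\iota}$ belongs to $\mathcal C$, is bounded by $1$ and is $1$-Lipschitz;
- (b) $\sup_\Omega|\sum_\iota c_\iota f_{n,\iota}|\ge e^{-Cn}\max_\iota|c_\iota|$ for all real $c_\iota$.

*Proof.* Write $z=x_1+\mathrm ix_2$ and $\nu_j=4+\mathrm ij/n$. The indices $j$ and $k$ run from $1$ to $n^2$. Take $l=0$ if $\mathcal C=\mathcal S$, and $0\le l<n$ otherwise. Each field has the form $(\partial_2H,-\partial_1H,0,\dots,0)$ for a potential $H$, so its velocity is divergence-free and its pressure is zero.

**Potentials in the plane.** Place a point of $S$ at $0$. By the exterior cone condition, there is $s'\notin\overline\Omega$ with $[0,s']\cap\Omega=\emptyset$. On $\Omega$, the function $\zeta=z/(z-s')$ avoids $(-\infty,0]$ and satisfies $|\zeta|\asymp|z|$. With $\theta=\arg\zeta$, put

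$$
H_{jl}=\theta^l\operatorname{Re}\zeta^{\nu_j}.
$$

**Potentials in the cube.** Let $\zeta(x)=z/(|x|+x_3)$ and $\theta=\arg z$. Put

$$
H_{jkl}=\theta^l\operatorname{Re}G_{jk},\qquad
G_{jk}(x)=\int_0^\infty\zeta(x+te_3)^{\nu_j}\,t^{1+\mathrm i(j+k)/n}\,dt.
$$

Here $\zeta$ is the stereographic coordinate of $x/|x|$. So $\zeta^{\nu_j}$ is homogeneous of degree zero and locally harmonic on the sphere, and hence harmonic in $x$.

In both geometries, the potentials with $l=0$ are harmonic and give Stokes flows.

**Proof of (a).** Consider the complex polydisc around $x\in\Omega$ with radii $c|z|$ in the first two variables and, for the cube, $c|x|$ in the third. For small $c$, the holomorphic extensions of $z$, $\zeta$ and their conjugates change on this polydisc by factors within $1/2$ of $1$. In the cube this also holds at $x+te_3$, uniformly in $t\ge0$. Their logarithms therefore extend with bounded change.

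We have $|\nu_j|\le Cn$ and $l<n$. In the cube we also have

$$
\int_0^\infty|z|^4(|x|+t)^{-4}\,t\,dt\le|z|^2.
$$

Thus every potential extends to the polydisc with bound $e^{Cn}|z|^2$.

Cauchy's estimates bound each field and its first derivatives by $e^{Cn}$, and quasiconvexity gives the Lipschitz bound. Since $\rho_1,\rho_2\le|z|$ and $\rho_3\le|x|$, Cauchy's estimates on the half-size polydisc also give (1) up to a factor $e^{Cn}$, with $A_0=2/c$.

**Proof of (b).** Let $H=\sum c_\iota H_\iota$ with $\max|c_\iota|=1$. On any fixed interval $I$, Bernstein's growth inequality and Cauchy's estimates give

$$
\max_{\theta\in I}\Big|\sum_{l<n}c_l\theta^l\Big|\ge e^{-C_In}\max_l|c_l|. \tag{5}
$$

Let $M$ be a large constant, and put $J=[-Mn-2\pi n,-Mn]$.

In the plane, the interior cone condition gives a closed interval $I$ such that $\zeta(\Omega)$ contains all sufficiently small nonzero points with argument in $I$. Fix $\theta\in I$, and regard $|\zeta|^{-4}H$ as a function of $\log|\zeta|\in J$. It is a trigonometric polynomial whose coefficient at frequency $j/n$ is

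$$
\tfrac12e^{\mathrm i\nu_j\theta}\sum_lc_{jl}\theta^l.
$$

By (5), one such coefficient has modulus at least $e^{-Cn}$ for some $\theta$. Hence $|H|\ge e^{-C'n}$ at one of these points.

In the cube, take $\theta\in I=[\pi/6,\pi/3]$, $\log|z|\in J$ and $\log x_3\in[-1-2\pi n,-1]$. Uniformly in $t\ge0$,

$$
|x+te_3|+x_3+t=2(x_3+t)\big(1+O(|z|^2/x_3^2)\big).
$$

Euler's beta integral now gives

$$
x_3^2|z|^{-4}G_{jk}=B_{jk}(\theta)\,|z|^{\mathrm ij/n}x_3^{\mathrm ik/n}+O(n|z|^2/x_3^2),
$$

where

$$
B_{jk}(\theta)=2^{-\nu_j}e^{\mathrm i\nu_j\theta}\,
\frac{\Gamma(2+\mathrm i(j+k)/n)\,\Gamma(2-\mathrm ik/n)}{\Gamma(\nu_j)}.
$$

Stirling's formula gives $|B_{jk}(\theta)|\ge e^{-Cn}$. In the variables $(\log|z|,\log x_3)$, the Fourier coefficient of $x_3^2|z|^{-4}H$ at frequency $(j/n,k/n)$ is

$$
\tfrac12B_{jk}(\theta)\sum_lc_{jkl}\theta^l+O(e^{Cn-2Mn}),
$$

with constants independent of $M$. Take $M$ large and apply (5). Again $|H|\ge e^{-C'n}$ at some point.

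Finally, follow the curve from this point to $z=0$ on which $\theta$ is fixed, and $x_3$ is also fixed in the cube. This curve lies in $\Omega$ apart from its endpoint and has bounded length. Along it, $H$ tends to zero. Therefore $|(\partial_1H,\partial_2H)|\ge e^{-C''n}$ somewhere on it. ∎

*Proof of Theorem 2.* Choose independent coefficients $c_{n,\iota}$, uniform on $\{2^{-n},2\cdot2^{-n},\dots,1\}$, and set

$$
f=\sum_{n\ge1}e^{-C_1n}\sum_\iota c_{n,\iota}f_{n,\iota}.
$$

For large $C_1$, Lemma 11(a) shows that every realization lies in $\mathcal C$, is bounded by $1$ and is $1$-Lipschitz.

Condition on all coefficients outside level $n$. There remain $2^{n^{m+1}}$ equally likely fields. By Lemma 11(b), they are separated by $\varepsilon_n=e^{-C_2n}$. Put $K_n=\lfloor c_3n^m\rfloor$ with $c_3$ small. For large $n$, Lemma 10 gives

$$
\mathbb P\big(E(f,\mathcal F_{K_n})<\varepsilon_n^{d+1}\big)\le2^{-n^{m+1}/2}.
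$$

By the Borel–Cantelli lemma, almost every $f$ has $E(f,\mathcal F_{K_n})\ge e^{-(d+1)C_2n}$ for all large $n$. Monotonicity in $K$ gives the stated bound.

For the last claim, consider a sum $\sum_{k\le K}c_k\varphi_k$. Give its primitives the weights $\varepsilon$ and the amplitudes $c_k/(2\varepsilon)$. Add one primitive with weight $1/2$, amplitude zero and covariance $\varepsilon^{-1}I$. As $\varepsilon\to0$, this member of $\mathcal F_{K+1}$ converges uniformly to the sum. ∎

### B.3 Proof of Theorem 3

**Lemma 12 (Positive denominators).** Let $0<|\lambda|<1$, $g(t)=-t^\lambda/\lambda$, and $t_j=e^{-j/n}$ for $0\le j\le n^2$. Suppose that

$$
R(t)=\frac{\sum_{k\le K}a_kw_ke^{b_kt}}{\sum_{k\le K}w_ke^{b_kt}},\qquad
K\le n^2,\quad w_k>0,\quad a_k,b_k\in\mathbb R.
$$

Then $\max_{j,l}|(g-R)(t_j+t_l)|\ge e^{-C_\lambda n}$.

*Proof.* Let $v$ be a real vector with $\sum_jv_j=0$. Put $F(y)=\sum_jv_je^{-yt_j}$. Since $F(0)=0$, its Mellin transform is $\Gamma(s)\sum_jv_jt_j^{-s}$ for $\operatorname{Re}s>-1$. The gamma integral for $t^\lambda$ and the Mellin–Plancherel identity give

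$$
\begin{aligned}
\sum_{j,l}v_jv_l\,g(t_j+t_l)
&=\frac1{\Gamma(1-\lambda)}\int_0^\infty F(y)^2y^{-\lambda-1}\,dy\\
&=\frac1{2\pi\Gamma(1-\lambda)}\int_{\mathbb R}
|\Gamma(-\lambda/2+\mathrm i\tau)|^2\Big|\sum_jv_jt_j^{\lambda/2}e^{\mathrm i\tau j/n}\Big|^2d\tau.
\end{aligned}
$$

Restrict the last integral to $[0,2\pi n]$. There the gamma factor is at least $e^{-Cn}$, and the exponentials are orthogonal. Since $t_j^\lambda\ge e^{-n}$,

$$
\sum_{j,l}v_jv_l\,g(t_j+t_l)\ge e^{-Cn}|v|^2. \tag{6}
$$

Choose a nonzero $c\in\mathbb R^{n^2+1}$ with $\sum_jc_je^{b_kt_j}=0$ for every $k$. Put $v^k_j=\sqrt{w_k}\,c_je^{b_kt_j}$. Each vector $v^k$ is nonzero and has sum zero. Summing over $k$ cancels the denominator of $R$:

$$
\sum_k\sum_{j,l}v_j^kv_l^k\,R(t_j+t_l)=\sum_ka_kw_k\Big(\sum_jc_je^{b_kt_j}\Big)^2=0.
$$

Combining this identity with (6) and the Cauchy–Schwarz inequality gives

$$
e^{-Cn}\sum_k|v^k|^2\le(n^2+1)\max_{j,l}|(g-R)(t_j+t_l)|\sum_k|v^k|^2.\qquad∎
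$$

*Proof of Theorem 3.* Let $n=\lceil\sqrt K\rceil$ and $h=e^{-Mn}$, with $M$ large. Let $Y=\{t\omega:1/2<t<1,\ \omega\in\Gamma\}$. Fix a member of $\mathcal F_K^=$, and let $D$ be its error in the singular component.

On each line $t\mapsto s+hty$, the common quadratic factor of the Gaussians cancels. The scaffold component therefore has the form $R$ of Lemma 12. This form is preserved by adding a constant or multiplying by one.

For $y\in Y$ and $2e^{-n}\le t\le2$, the target component equals

$$
c_0-\lambda h^\lambda|y|^\lambda\Phi(y/|y|)\,g(t)+O(h^{\lambda+\eta}e^n).
$$

Lemma 12 thus gives, for sufficiently large $M$,

$$
\max_{j,l}|D(s+h(t_j+t_l)y)|\ge h^\lambda\big(ce^{-Cn}-Ch^\eta e^n\big)\ge e^{-C'n}.
$$

Square this inequality, bound the maximum by the sum, and integrate over $Y$. The result is

$$
|Y|e^{-2C'n}\le\sum_{j,l}\big(h(t_j+t_l)\big)^{-2}\|D\|_{L^2(\Omega)}^2\le e^{C''n}\|D\|_{L^2(\Omega)}^2.\qquad∎
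$$

### B.4 Proof of Proposition 4

Direct expansion gives $(Mx,1)\cdot(f(x)-f(\mu))=\frac12|M(x-\mu)|^2$. Averaging with the weights $\psi_k(x)$ shows that the error at $x$ is at least $c\min_k|x-\mu_k|^2$. For small $c'$, the $K$ balls of radius $c'K^{-1/d}$ around the centers cover at most half of $\Omega$. Integrating over the remainder proves the claim. ∎

## C Estimation Theory

**Proof of Corollary 6.** We use the sampling density of [17]. Let $\nu$ be a finite measure, and let $U\subset L^2(\nu)$ have an orthonormal basis $e_1,\dots,e_D$. Put $k=\sum_je_j^2$, and draw the sensors from $k\,d\nu/D$. For a scalar target $g$, define

$$
\hat g=\frac DN\sum_{i,j}\frac{y_ie_j(x_i)}{k(x_i)}\,e_j.
$$

Its mean is the orthogonal projection of $g$ onto $U$. Summing the variances of its coefficients gives

$$
\mathbb E\|g-\hat g\|_{L^2(\nu)}^2\le\operatorname{dist}(g,U)^2+\frac DN\int(g^2+\sigma_{\rm noise}^2)\,d\nu. \tag{7}
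$$

*Part 1.* Apply (7) to each component, with $U$ the scalar span of the dictionary in Theorem 1. Take $K$ to be a large multiple of $(\log N)^m$.

*Part 2.* By (1) and quasiconvexity, $p$ extends continuously to $\partial\Omega\setminus S$. Assign each boundary point to the first cell $P_j$ whose closure contains it. The estimates of Lemmas 7 and 8 pass to these points by continuity.

Since $\beta>-1/2$, the integral of $r^{2\beta}$ over $\partial\Omega\cap\{r\le5\delta\}$ is at most $C\delta^{1+2\beta}$. Hence $p|_{\partial\Omega}$ lies within $Ce^{-cn}$ of a fixed subspace $U\subset L^2(\partial\Omega)$ of dimension at most $Cn^m$. Apply (7) with surface measure and with $n$ a large multiple of $\log N$.

In a nontangential cone at $\xi\in\partial\Omega$, we have $r(\xi)\le r(x)+|x-\xi|\le Cr(x)$. So the nontangential maximal function of $p$ is at most $Cr^\beta\in L^2(\partial\Omega)$. Dahlberg's theorem gives $p=\mathcal E(p|_{\partial\Omega})$.

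Let $P$ be the orthogonal projection onto the scalar span used in Part 1. The estimator $P\mathcal E\hat g$ satisfies

$$
\|p-P\mathcal E\hat g\|_{L^2(\Omega)}\le\|p-Pp\|_{L^2(\Omega)}+C\|p-\hat g\|_{L^2(\partial\Omega)}.
$$

Squaring and taking expectations proves the claim.

*Part 3.* By Theorem 2, the worst-case squared risk is at least $c\exp(-CK^{1/m})$, whatever the observations are. Compare this with $N^{-a}$. ∎

## D Dimension-Specific Analysis

For $A\ge A_0$, Theorems 1 and 2 and Corollary 6 give the following orders.

| Class | Best worst-case error | Primitives for squared risk $N^{-1+o(1)}$ |
|---|---|---|
| $\mathcal S$, plane | $\exp(-\Theta(K^{1/2}))$ | $(\log N)^2$ |
| $\mathcal A$, plane | $\exp(-\Theta(K^{1/3}))$ | $(\log N)^3$ |
| $\mathcal S$, cube | $\exp(-\Theta(K^{1/4}))$ | $(\log N)^4$ |
| $\mathcal A$, cube | $\exp(-\Theta(K^{1/5}))$ | $(\log N)^5$ |

## E Connection to Navier–Stokes Regularity

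Up to a constant factor, (1) is the pointwise form of standard weighted analytic estimates. In polygons, these are known for Stokes flows with suitably analytic data [18]. They are also known for no-slip Navier–Stokes flows with small, weighted-analytic forcing [19]. Theorem 1 therefore gives $\exp(-cK^{1/3})$ for the latter flows. In the cube, the weights follow the anisotropic elliptic theory of [20], and we take (1) as a hypothesis on the flow.

**Corner singularities.** Let $\Omega=\{0<|z|<1,\ |\arg z|<\vartheta/2\}$ with $\pi<\vartheta<2\pi$, and let $S=\{0\}$. The potential velocity leaving this trailing edge is

$$
u_1-\mathrm iu_2=z^{2\pi/\vartheta-1}.
$$

With $p=0$ it solves the Stokes equations, and Cauchy's estimates place a multiple of $(u,p)$ in $\mathcal S$ for $A\ge4$. Theorem 3 applies with $\lambda=2\pi/\vartheta-1\in(0,1)$. This flow is not in $H^2$, yet its best error over shared-covariance scaffolds is $\exp(-\Theta(\sqrt K))$.
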